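\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\polylog}{\log^{O(1)} n}
\DeclareMathOperator{\dv}{div}

\title{\Large A Constant-Factor Approximation for the Metric Asymmetric\\
Traveling Salesman Problem in Almost Quadratic Time and in RNC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized constant-factor approximation algorithm for the asymmetric traveling
salesman problem on an $n\times n$ cost matrix that obeys the triangle inequality.
It runs in time $n^{2+o(1)}$, which is almost linear in the size of the input.
It can also be run in polylogarithmic time on polynomially many processors.
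To our knowledge, the best ratio previously available in either setting was $O(\log n)$.
\end{abstract}

\section{Introduction}

An instance of the asymmetric traveling salesman problem (ATSP) consists of a set $V$ of $n$
vertices and a matrix of nonnegative costs with $c_{u,w}\le c_{u,v}+c_{v,w}$ for all $u,v,w$.
The task is to find a cheapest directed Hamiltonian cycle, or \emph{tour}.

Write $E$ for the set of ordered pairs of distinct vertices, and $\delta^+(U)$ and $\delta^-(U)$ for
the arcs that leave and enter $U\subseteq V$. For a vector $x$ and a set $F$ of its coordinates,
$x(F)$ is the sum of those coordinates. A vector $x$ on the arcs has cost $c(x)=\sum_e c_ex_e$ and
divergence $\dv x(v)=x(\delta^+(v))-x(\delta^-(v))$. It is a \emph{circulation} if it is nonnegative
and has divergence zero. No tour is cheaper than the Held--Karp bound
\[
\LP~=~\min\bigl\{\,c(x)\;:\;x\ge0,~~x(\delta^+(v))=x(\delta^-(v))=1~~\forall v,~~
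x(\delta^+(U))\ge1~~\forall\,\emptyset\ne U\subsetneq V\,\bigr\}.
\]

Frieze, Galbiati and Maffioli \cite{FGM} gave an $O(\log n)$-approximation. Goemans, Harvey, Jain
and Singh \cite{GHJS} obtained the same ratio by rounding a Held--Karp solution at random and
patching the result with a flow, and Asadpour et al.\ \cite{AGMOS} refined this approach to get
$O(\log n/\log\log n)$. Building on \cite{Svensson}, Svensson, Tarnawski and V\'egh \cite{STV} found
the first constant ratio, which has since been lowered to about $12.26$ \cite{TV,Vygen,HY}. These
constant-factor algorithms start from an optimal LP solution with a laminar dual, and then make a
long sequence of dependent improvements. The recent construction of thin trees \cite{OpenAI} gives
another constant-factor algorithm with polynomial running time.

The algorithm of \cite{FGM}, in contrast, only solves $O(\log n)$ assignment problems. It therefore
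runs in time $n^{2+o(1)}$ \cite{CKLPPS} and is in RNC \cite{MVV}. We know of no earlier algorithm with
ratio $o(\log n)$ in either setting. We show that randomized rounding and a polylogarithmic number of
flow computations are enough for a constant ratio.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an $n\times n$ nonnegative cost matrix obeying the
triangle inequality, returns with probability $1-O(1/n)$ a tour of cost $O(1)\cdot\LP$.
It has a sequential implementation with running time $n^{2+o(1)}$, and a parallel implementation with
running time $\polylog$ on $n^{O(1)}$ processors.
\end{theorem}

An arithmetic operation on the input costs counts as one step. The constant in the ratio is absolute
but large, and we have not tried to optimize it. The parallel implementation is not claimed to be
work-efficient. The sequential time is optimal up to the factor $n^{o(1)}$; see
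Section~\ref{sec:example}.

The proof replaces the requirement that the solution be connected by one congruence modulo $3$ at each
vertex. It then remains to find a flow of small congestion whose divergence has prescribed residues.
The existence of such flows in highly connected graphs is known from the theory of modular
orientations \cite{Thomassen,LTWZ,Jafari}. Our main technical step, Theorem~\ref{thm:mod}, finds them
in a polylogarithmic number of rounds. Its proof does not use those existence results.

\section{The Algorithm}

There are three stages. The first finds a cheap fractional circulation that crosses every cut. The
second samples a sparse Eulerian graph from it, as in \cite{GHJS}. This graph is too expensive by a
factor of order $\log n$, and the third stage recovers that factor.

Call a computation \emph{fast} if it has a sequential and a parallel implementation within the bounds
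of Theorem~\ref{thm:main}. Each randomized step may fail with probability $O(n^{-2})$, and there will
be $\polylog$ steps in all. The following tasks are fast.
\begin{itemize}
\item Finding a minimum-cost integral flow or circulation in a network with $O(n^2)$ arcs whose data
are integers of absolute value $n^{O(1)}$. The sequential bound is from \cite{CKLPPS}. The parallel
bound follows from the usual reduction to weighted bipartite matching \cite{KUW,MVV}.
\item Sorting and prefix sums on $n^2\polylog$ numbers; minimum spanning trees, reachability, Euler
tours and maximal independent sets in graphs with $O(n^2)$ edges \cite{JaJa,AV,Luby}.
\item All-pairs shortest paths in a digraph with $n$ vertices, $O(n\log n)$ arcs and nonnegative
lengths, by Dijkstra's algorithm or by repeated squaring.
\end{itemize}
Throughout, $k=\Theta(\log n)$ is an integer that is at least a sufficiently large constant times
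$\ln n$. We assume that $n$ exceeds a suitable constant.

We begin by scaling the costs. Let $c_{\max}$ be the largest cost, which we may assume is positive.
A Held--Karp solution supports a unit flow between any two vertices, so
$c_{\max}\le\LP\le nc_{\max}$. Hence one of the $O(\log n)$ numbers $B=2^ic_{\max}$,
$0\le i\le\lceil\log_2n\rceil$, satisfies $\LP\le B\le2\LP$. We try them all, abandon any run that
exceeds its resource bounds, and keep the best tour found. For the correct $B$, replace $c_e$ by
$\lfloor nc_e/B\rfloor+1$. This preserves the triangle inequality, and some Held--Karp solution $x^*$
now satisfies
\begin{equation}\label{eq:scaled}
c_e\in\{1,\dots,n+1\}\quad\forall e\in E,\qquad c(x^*)\le2n,\qquad x^*(E)=n .
\end{equation}
A tour of new cost $O(n)$ has original cost $O(B)$, so it suffices to find such a tour.

\subsection{Finding a cheap circulation}

We first satisfy only the cuts that are described by a few spanning trees. The method adapts the
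multiplicative updates of Young \cite{Young}, with a flow computation choosing each step. Trees were
used in a similar way for the symmetric Held--Karp bound in \cite{CQ}.

\begin{claim}\label{clm:cover}
Given $\polylog$ undirected spanning trees on $V$, there is a fast algorithm that finds a circulation
$z$ of cost $O(n)$ such that $z(\delta^+(U))\ge1$ whenever one of the trees has exactly one or two
edges between $U$ and $V\setminus U$.
\end{claim}

\begin{proof}
For each tree and each choice of one or two of its edges, exactly one cut meets the tree in precisely
those edges. Put one side of this cut in a list $\cU$. Then $|\cU|\le n^2\polylog$. A circulation
crosses a cut equally in both directions, so it is enough to treat the sets in $\cU$.

We maintain a vector $y$ and a circulation $z\ge y$. Both start at $n^{-2}$ on every arc. A set
$U\in\cU$ is \emph{active} if $y(\delta^+(U))<k$. While some set is active, define
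\[
\Phi=\sum_{U\text{ active}}\exp\bigl(-y(\delta^+(U))\bigr),\qquad
h_e=\frac1\Phi\sum_{U\text{ active},\;e\in\delta^+(U)}\exp\bigl(-y(\delta^+(U))\bigr).
\]
The cut constraints give $\langle h,x^*\rangle\ge1$. Choose integers $g_e\ge0$ with
$10nh_e-2\le g_e\le10nh_e$. If $g_e=0$, put $u_e=0$. Otherwise let $u_e$ be $y_e/k$ rounded down to a
multiple of $n^{-3}$, so that $u_e\ge y_e/(2k)$. Solve
\begin{equation}\label{eq:step}
\max\bigl\{\,\langle g,\Delta\rangle-c(w)\;:\;w\text{ is a circulation},~~
0\le\Delta_e\le\min(u_e,w_e)~~\forall e\,\bigr\}.
\end{equation}
Then add $\Delta$ to $y$ and $w$ to $z$. When no set is active, output $z/k$. This output satisfies
the required constraints.

\emph{Cost.} The optimum of \eqref{eq:step} is nonnegative, so $c(w)\le10n\langle h,\Delta\rangle$.
Each active set has $\Delta(\delta^+(U))\le1$. Since $e^{-s}\le1-s/2$ on $[0,1]$, the iteration
multiplies $\Phi$ by at most $1-\langle h,\Delta\rangle/2$. At the start of every iteration we have
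$e^{-k}\le\Phi\le|\cU|$, and the last iteration has $\langle h,\Delta\rangle\le1$. The sum of
$\langle h,\Delta\rangle$ over all iterations is therefore at most $2(k+\ln|\cU|)+1=O(k)$.
It follows that $c(z/k)=O(n)$.

\emph{Number of iterations.} Say that $e$ \emph{grows} in an iteration if $\Delta_e=u_e>0$. In that
case $e$ leaves an active set, so $y_e<k$, and $y_e$ is multiplied by at least $1+1/(2k)$. Thus each
arc grows $O(\log^2n)$ times. Let $E_0$ be the set of arcs that do not grow in a given iteration. Each
of them has $g_e=0$ or $\Delta_e<u_e$. Adding a small multiple of $x^*$ to $w$ cannot improve
\eqref{eq:step}, so $\sum_{e\in E_0}g_ex^*_e\le c(x^*)$. By \eqref{eq:scaled},
\[
\sum_{e\in E_0}h_ex^*_e~\le~\frac{2n+2n}{10n}~=~\frac25 .
\]
Consider $I$ consecutive iterations whose values of $\Phi$ differ by a factor of at most $5/4$, and
let $\bar h$ be the vector $h$ of the last one. The products $\Phi h_e$ never increase, so
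$\bar h\le\frac54h$ in each of these iterations. Hence
$\sum_{e\in E_0}\bar h_ex^*_e\le\frac12\le\frac12\langle\bar h,x^*\rangle$ in each of them. Averaging
with the weights $\bar h_ex^*_e$, we find an arc that grows at least $I/2$ times. So $I=O(\log^2n)$.
The range of $\Phi$ is covered by $O(\log n)$ such groups, which gives $O(\log^3n)$ iterations.

\emph{One iteration.} Problem \eqref{eq:step} is a minimum-cost circulation problem with two copies
of each arc. One copy has capacity $u_e$ and cost $c_e-g_e$. The other has cost $c_e$, and its capacity
may be set to $\langle g,u\rangle$ because $w(E)\le c(w)\le\langle g,u\rangle$ at an optimum. After
the capacities are multiplied by $n^3$, all data are polynomially bounded integers.

To compute $g$, root each tree and number the vertices in preorder. A set $U\in\cU$ that comes from
this tree is a union of $O(1)$ intervals, and so is its complement. Hence $\delta^+(U)$ is a disjoint
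union of $O(1)$ rectangles in the $n\times n$ array of arcs. Two-dimensional prefix sums give all the
values $y(\delta^+(U))$. Placing signed weights at the corners of the rectangles and taking prefix
sums again gives $h$. The exponentials are needed only to $O(\log n)$ bits.
\end{proof}

\begin{claim}\label{clm:lp}
There is a fast algorithm that finds a circulation $x$ of cost $O(n)$ with $x(\delta^+(U))\ge1$ for
all $\emptyset\ne U\subsetneq V$.
\end{claim}

\begin{proof}
We use the tree packing procedure of Karger \cite{KargerCut}. Given a connected weighted undirected
graph, it finds $\polylog$ spanning trees such that, with high probability, every cut of value at most
$6/5$ times the minimum contains at most two edges of one of the trees. It consists of random sampling
and $\polylog$ minimum spanning tree computations, and is fast.

Let $x$ start as an arbitrary tour. It satisfies the cut constraints and costs at most $n(n+1)$.
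Apply Karger's procedure to the weights $x_{u,v}+x_{v,u}$, under which the cut of $U$ has value
$2x(\delta^+(U))$. Obtain $z$ from Claim~\ref{clm:cover}, and replace $x$ by $(5x+z)/6$. Every $U$ has
$x(\delta^+(U))\ge6/5$ or $z(\delta^+(U))\ge1$, so the cut constraints still hold. After $O(\log n)$
repetitions the cost is $O(n)$.
\end{proof}

\subsection{Sampling a sparse Eulerian graph}

The next step is the algorithm of \cite{GHJS}, stopped before its final shortcutting.

\begin{claim}[\cite{GHJS}]\label{clm:sample}
There is a fast algorithm that finds an Eulerian directed multigraph $G$ on $V$, of cost $O(nk)$,
whose underlying undirected multigraph is $k$-edge-connected.
\end{claim}

\begin{proof}
Take $x$ from Claim~\ref{clm:lp}. Round each $kx_e$ independently to one of the two nearest integers,
preserving its mean, and take that many copies of $e$. The directed cut values of $x$ are those of an
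undirected graph, so $n^{O(j)}$ of them are within a factor $j$ of the minimum \cite{KargerSample}.
By Chernoff and union bounds, with high probability every directed cut receives between $2/3$ and
$4/3$ times its expected number of arcs. The sample is then $k$-edge-connected as an undirected graph,
and no set has more than twice as many entering arcs as leaving arcs. By Hoffman's circulation
theorem, some integral circulation has value $1$ or $2$ on each sampled arc. Let $G$ be the
corresponding multigraph. The sample has expected cost $O(nk)$ and each arc costs at most $n+1$, so
another Chernoff bound gives $c(G)=O(nk)$.
\end{proof}

Every cost is at least $1$, so $G$ has $O(nk)$ arcs.

\subsection{Replacing connectivity by congruences}

Let $d(u,v)$ be the cost of a cheapest closed walk in $G$ through $u$ and $v$. Run Kruskal's algorithm
on the complete graph with lengths $d$, breaking ties in a fixed order. Let $\cL$ consist of all the
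components that appear, including the singletons but excluding $V$. These sets form a binary
hierarchy. Each non-singleton set in $\cL$ is a component of an initial segment of the sorted minimum
spanning tree, so computing $\cL$ is fast.

It turns out that a circulation only needs to cross the sets in $\cL$. Joining subtours by cheap
cycles is also a step in Svensson's algorithm \cite{Svensson}; here a single spanning tree computation
does all the joining.

\begin{claim}\label{clm:join}
Let $F$ be an integral circulation on the arcs of $G$ with $F(\delta^+(S))\ge1$ for every $S\in\cL$.
Regard $F$ as a multigraph. Then a cheapest set $R$ of vertex pairs that connects the components of
$F$ has $d(R)\le c(F)$.
\end{claim}

\begin{proof}
For $\tau\ge0$, call a pair \emph{short} if $d(u,v)\le\tau$. Let $\kappa(\tau)$ be the number of
components of the graph formed by $F$ and the short pairs. Kruskal's algorithm shows that
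$d(R)=\int_0^\infty(\kappa(\tau)-1)\,d\tau$.

Suppose that $\kappa(\tau)\ge2$, and let $Y$ be one of these components. We show that $Y$ contains a
component of $F$ of cost more than $\tau$. Each component of $F$ is a closed walk in $G$. If all those
inside $Y$ cost at most $\tau$, then any two vertices in one of them form a short pair. So the short
pairs alone connect $Y$, and no short pair leaves $Y$. This means that $Y\in\cL$, which is impossible
because no arc of $F$ leaves $Y$.

Thus $\kappa(\tau)-1$ is at most the number of components of $F$ of cost more than $\tau$. The
integral of this number over $\tau$ is $c(F)$.
\end{proof}

\begin{claim}\label{clm:label}
There is a fast algorithm that finds $t\in\{-1,1\}^V$ with $t(V)\equiv0$ and $t(S)\not\equiv0\pmod3$
for every $S\in\cL$.
\end{claim}

\begin{proof}
Let $V_1,V_2$ be the two maximal sets of $\cL$. If $S\in\cL$ lies in $V_i$ and is contained in exactly
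$j$ members of $\cL$, give it the sign $(-1)^{i+j}$. Let $t(v)$ be the sign of $\{v\}$. A non-singleton
set of sign $a$ is the disjoint union of two sets of sign $-a$, and $-2a\equiv a\pmod3$. By induction,
$t(S)$ is congruent to the sign of $S$. Finally, $V_1$ and $V_2$ have opposite signs.
\end{proof}

A \emph{signed flow} in an undirected multigraph is a real vector on its edges. Its divergence is
taken with respect to a fixed orientation. Put $q=3k^2$, and call a vector a \emph{grid vector} if all
its entries are multiples of $1/q$. Section~\ref{sec:mod} proves the following.

\begin{theorem}\label{thm:mod}
Let $G$ be a $k$-edge-connected multigraph with $n$ vertices and $O(nk)$ edges, where
$k=\Theta(\log n)$. Let $\beta\in[-1,1]^V$ be a grid vector whose sum is an integer. There is a fast
algorithm that finds a signed flow $\sigma$ with
\[
\dv\sigma\equiv\beta\pmod 1\qquad\text{and}\qquad|\sigma_e|\le\alpha/k\quad\forall e,
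\]
where $\alpha$ depends only on the constants implicit in the hypotheses.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:mod} to the graph $G$ of Claim~\ref{clm:sample}, with its own orientation, and
to $\beta=t/3$. The vector $b=3\dv\sigma$ is integral and congruent to $t$ modulo $3$. Define
\[
f^{\pm}_e~=~3\alpha/k\pm3\sigma_e~\ge~0
\]
on each arc of $G$. Since $G$ is Eulerian, $f^+$ has divergence $b$ and $f^-$ has divergence $-b$.
Together they cost $6\alpha\,c(G)/k=O(n)$.

Compute cheapest nonnegative integral flows $F^+$ and $F^-$ on the arcs of $G$ with divergences $b$
and $-b$. By the integrality of network flows, they cost no more than $f^+$ and $f^-$. Their sum $F$ is
a circulation of cost $O(n)$. Every $S\in\cL$ has $b(S)\ne0$, so one of the two flows leaves $S$.

Take $R$ from Claim~\ref{clm:join}, and add the arcs $(u,v)$ and $(v,u)$ to $F$ for each pair in $R$.
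These two arcs cost at most $d(u,v)$. The result is a connected spanning Eulerian multigraph of cost
at most $2c(F)=O(n)$, so it has $O(n)$ arcs. Shortcutting an Euler tour gives a tour of cost $O(n)$.
\end{proof}

\section{Rounding Modulo One}\label{sec:mod}

To prove Theorem~\ref{thm:mod}, we repeatedly contract subgraphs that can correct arbitrary residues
on their own vertices. An edge carries substantial flow only in the round in which it is contracted.
This is why the congestion does not grow with the number of rounds.

\subsection{Contracting absorbers}

Let $\alpha_0$ be a sufficiently large constant integer. A \emph{family of absorbers} in a multigraph
$H$ is a list of vertex sets $C_i\subseteq X_i$, with the $X_i$ pairwise disjoint, together with a
fast procedure for the following task. The input is a grid vector $\beta$, given modulo $1$, that
vanishes outside the sets $C_i$ and has an integer sum on each of them. The output is a signed grid
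flow with divergence congruent to $\beta$ modulo $1$. Its absolute value must be
\begin{equation}\label{eq:caps}
\text{at most $\alpha_0/k$ on the edges of $H[C_i]$, at most $1/q$ on the other edges of $H[X_i]$,}
\end{equation}
and zero on all remaining edges.

These capacities are multiples of $1/q$. It is therefore enough for the procedure to find a vector
$b\equiv\beta\pmod1$ that is the divergence of some real flow obeying them. One integral flow
computation then supplies the grid flow.

\begin{claim}\label{clm:abs}
Let $H$ be a loopless multigraph with $\nu=O(n)$ vertices, maximum degree at most $k$, and at least
$k\nu/4$ edges. There is a fast algorithm that finds a family of absorbers of one of two types:
\begin{enumerate}
\item[(a)] $C_i=X_i$ for all $i$, and the graphs $H[C_i]$ have at least $\nu/\polylog$ edges in total;
\item[(b)] the graphs $H[C_i]$ have at least $k\nu/16$ edges in total.
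\end{enumerate}
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:mod}, assuming Claim~\ref{clm:abs}]
We recurse, keeping the parameters $n$, $k$ and $q$ fixed. The flows returned will be grid vectors.
If $G$ has one vertex, return the zero flow. Otherwise delete all loops, and let $m$ be the number of
edges. Each degree $D$ is at least $k$. Split each vertex into $\lceil D/k\rceil\le2D/k$ copies, and
share its edges among them so that no copy gets more than $k$. The resulting graph $H$ has the same
edges as $G$, and its number of vertices satisfies $2m/k\le\nu\le4m/k$.

Apply Claim~\ref{clm:abs} to $H$. For each $i$, identify all vertices of $G$ that have a copy in
$C_i$. The resulting graph $G'$ is a single vertex or is $k$-edge-connected. The edges of the graphs
$H[C_i]$ become loops and are deleted. Solve the problem in $G'$, summing $\beta$ modulo $1$ over each
class of identified vertices. Regard the solution $\sigma'$ as a flow in $G$. The remainder
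$r=\beta-\dv\sigma'$ has an integer sum on each class.

We next distribute $r$ among the absorbers. Form a bipartite multigraph whose nodes are the vertices
of $G$ and the sets $C_i$. Each copy of $v$ that lies in $C_i$ gives an arc from $v$ to $C_i$. The
components of this graph correspond to the classes. Subtree sums in a spanning forest therefore give
a signed grid flow whose divergence, modulo $1$, is $r(v)$ at each vertex $v$ and zero at each $C_i$.
Assign to each copy the value on its arc, and assign zero to copies outside the sets $C_i$. The values
on each $C_i$ have an integer sum, and the values on the copies of $v$ sum to $r(v)$ modulo $1$. Run
the absorbers on these values, and add their flow to $\sigma'$. The sum has divergence congruent to
$\beta$ in $G$.

A round of type (a) deletes at least $m/\polylog$ edges, and a round of type (b) deletes at least
$m/8$. So there are $\polylog$ rounds, of which only $O(\log n)$ have type (b). An edge lies in some
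$H[C_i]$ in at most one round. In every other round it receives no flow if the type is (a), and at
most $1/q$ if the type is (b). Its total is at most $\alpha_0/k+O(\log n)/q=O(1/k)$.
\end{proof}

The rest of this section proves Claim~\ref{clm:abs}. Write $e(S,S')$ for the number of edges of $H$
between disjoint sets $S$ and $S'$.

We need the parallel expander decomposition of \cite{CMPS}. Given a graph with $m$ edges and a
parameter $\phi$, it partitions the vertices, with high probability, into sets that induce graphs of
conductance at least $\phi$. Up to polylogarithmic factors, it cuts at most $\phi m$ edges and takes
work $m/\phi^2$ and depth $1/\phi^4$. Apply it to the simple graph underlying $H$, with
$\phi=1/\polylog$ small enough that at most $\nu/16$ simple edges are cut. (To make the error
probability small in terms of $n$, run it on $\lceil n/\nu\rceil$ disjoint copies and keep the best
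copy.) Any vertex isolated in its part becomes a part by itself. We obtain a partition
$X_1,X_2,\dots$ that cuts at most $k\nu/16$ edges of $H$ and satisfies
\begin{equation}\label{eq:expand}
e(S,X_i\setminus S)~\ge~\phi|S|\qquad\text{for all }S\subseteq X_i\text{ with }|S|\le|X_i|/2 .
\end{equation}

Let $T$ be the least even positive integer for which the numbers $p=2^{-T/2}$ and
$\eta=\sqrt{8p\ln n}$ satisfy
\begin{equation}\label{eq:T}
\eta+128p~\le~\phi/q .
\end{equation}
Then $T=O(\log\log n)$. Let $A$ be the adjacency matrix of $H$ divided by $k$. It is symmetric, its
row sums are at most $1$, and each row has at most $k$ nonzero entries. So computing
$A,A^2,\dots,A^T$ is fast. Call a vertex $v$ \emph{heavy} if
\[
A^T(v,v)~>~64^{-T},
\]
and \emph{light} otherwise. We find absorbers of type (a) if at least $\nu/16$ vertices are heavy, and
of type (b) if not. This division follows the relation between return probabilities, small sets and
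large eigenvalues used by Arora, Barak and Steurer \cite{ABS}.

\subsection{Finding small absorbers}

Suppose that at least $\nu/16$ vertices are heavy. Put $\zeta=64^{-T}/(2T)$ and
\[
W_v=\Bigl\{\,w\;:\;\sum_{j=0}^TA^j(v,w)\ge\zeta\,\Bigr\}.
\]
This set contains $v$ and has at most $s=(T+1)/\zeta=\polylog$ elements. By symmetry, each vertex
belongs to at most $s$ of these sets.

\begin{claim}\label{clm:small}
If $v$ is heavy, then in time $\polylog$ we can find $C\subseteq W_v$ with $|C|\ge2$ such that $H[C]$
is connected and all effective resistances in $H[C]$ are $O(1/k)$.
\end{claim}

\begin{proof}
The closed walks of length $T$ from $v$ that leave $W_v$ contribute at most
\[
\sum_{j=1}^{T-1}\sum_{w\notin W_v}A^j(v,w)\,A^{T-j}(w,v)~\le~T\zeta~=~\tfrac12\,64^{-T}
\]
to $A^T(v,v)$. The principal submatrix $A_v$ of $A$ on $W_v$ therefore has
$(A_v)^T(v,v)\ge\frac12\,64^{-T}$, and so $\|A_v\|\ge1/128$.

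Repeatedly delete a vertex of minimum degree from $H[W_v]$, and let $a$ be the largest degree seen at
a deletion. Direct each edge away from the endpoint deleted first. The adjacency matrix of this
digraph has row sums at most $a$ and column sums at most $k$, so its norm is at most $\sqrt{ak}$.
Adding its transpose gives $k\|A_v\|\le2\sqrt{ak}$ (compare \cite{Hayes}). Hence $a\ge2^{-16}k$, and
the deletion process has found an induced subgraph of minimum degree $\Omega(k)$.

To this subgraph we apply a theorem of Alev, Anari, Lau and Oveis Gharan \cite[Theorem~1]{AALO}. In
polynomial time, it partitions a multigraph with $n'$ vertices and $m'\ge1$ edges so that at most half
of the edges join different parts, and each part induces a graph in which all effective resistances
are $O(n'/m')$. Let $C$ be a part that contains an edge. The outcome can be checked exactly, so
$O(\log n)$ repetitions make any error probability $O(n^{-3})$.
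\end{proof}

Find such a set for every heavy vertex, and select a maximal pairwise disjoint subfamily. Each set
meets at most $s^2$ of the sets, so at least $\nu/(16s^2)$ are selected. Each selected set spans an
edge. It remains to give the absorbing procedure, which runs on all selected sets at once.

Fix a selected set $C$ and a grid vector $\beta$ on it with an integer sum. Let $L^+$ be the
pseudoinverse of the Laplacian of $H[C]$, and let $\rho=O(1/k)$ be the largest effective resistance.
Let $b$ equal the fractional part of $\beta$ at all vertices but one, and choose its last entry so that
$b(C)=0$. Then $b\equiv\beta\pmod1$. This vector is a sum of fewer than $|C|$ pairwise demands of size
at most $1$, so its energy $\langle b,L^+b\rangle$ is at most $\rho|C|^2$.

Write $\pi=L^+b$. While $\pi(u)-\pi(v)>\rho$ for some $u,v\in C$, subtract $1$ from $b(u)$ and add $1$
to $b(v)$. The change in energy is at most
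\[
-2\bigl(\pi(u)-\pi(v)\bigr)+\rho~<~-\rho .
\]
So the process stops after at most $|C|^2=\polylog$ steps. The electrical flow then has divergence $b$
and absolute value at most $\rho\le\alpha_0/k$ on each edge. This gives a family of type (a).

\subsection{Finding large absorbers}

Now suppose that fewer than $\nu/16$ vertices are heavy. Delete the heavy vertices and all edges
between different parts $X_i$. The remaining graph $H'$ has at least
$k\nu/4-k\nu/16-k\nu/16=k\nu/8$ edges. With one minimum cut computation, find a vertex set $Z$ of $H'$
that maximizes
\[
|E(H'[Z])|-k|Z|/16 .
\]
The maximum is at least $k\nu/16$, so $H'[Z]$ has at least that many edges. Every vertex of $H'[Z]$
has degree at least $k/16$, since otherwise removing it would increase the objective. Put
$C_i=Z\cap X_i$, discarding empty sets. Then $H'[Z]$ is the disjoint union of the graphs $H[C_i]$.

Here the absorbing procedure is randomized rounding. Fix $C=C_i$, and reduce the entries of $\beta$
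modulo $1$ so that they lie in $[0,1)$. Srinivasan's pairwise rounding \cite{Srinivasan} produces a
random $\xi\in\{0,1\}^C$ with mean $\beta$ and with $\xi(C)=\beta(C)$. Treating disjoint pairs
simultaneously, it takes $O(\log n)$ parallel steps. Put $b=\beta-\xi$. Then $b\equiv\beta\pmod1$,
$b(C)=0$, and $|b(v)|\le1$. The variables $\xi(v)$ are negatively correlated, as are their
complements, so Hoeffding's bound holds \cite{Srinivasan,PS}: for each fixed nonempty $S\subseteq C$,
\begin{equation}\label{eq:hoeffding}
\Pr\bigl[\,|b(S)|>\lambda\,\bigr]~\le~2\exp(-2\lambda^2/|S|).
\end{equation}
We do not take a union bound over all cuts. We take it over a much smaller family, and show that
every set is close to a member of that family.

\begin{claim}\label{clm:large}
With probability $1-O(n^{-4})$, every $S\subseteq C$ satisfies
\[
|b(S)|~\le~\frac{256}{k}\,e(S,C\setminus S)+\frac{\phi}{q}\,|S| .
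\]
\end{claim}

\begin{proof}
Let $D_v\in[k/16,k]$ be the degree of $v$ in $H[C]$. The normalized adjacency matrix $N$ of $H[C]$ has
entries $N(u,v)=kA(u,v)/\sqrt{D_uD_v}\le16A(u,v)$. All vertices of $C$ are light, so
$N^T(v,v)\le4^{-T}$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $N$
with eigenvalue at least $1/2$. Since $T$ is even, $N^T\succeq2^{-T}\Pi$. Therefore
$\Pi(v,v)\le2^{-T}=p^2$.

Let $f_v$ be the vector with entry $\sqrt{D_v/k}$ at $v$ and zeros elsewhere, and put
$f_S=\sum_{v\in S}f_v$. Then $\|\Pi f_v\|\le p$. Also $I-N\succeq\frac12(I-\Pi)$, which gives
\begin{equation}\label{eq:high}
\|f_S-\Pi f_S\|^2~\le~2\,\langle f_S,(I-N)f_S\rangle~=~\frac2k\,e(S,C\setminus S).
\end{equation}

Next we choose a vector $g$ in the range of $\Pi$ with $\|\Pi f_S-g\|^2\le p|S|$. If $|S|<1/p$, then
$g=0$ works, because $\|\Pi f_S\|^2\le p^2|S|^2$. Otherwise we use Maurey's sampling argument
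\cite{Pisier}. Put $\ell=\lceil p|S|\rceil\le2p|S|$, draw $v_1,\dots,v_\ell$ independently and
uniformly from $S$, and set
\[
g~=~\frac{|S|}{\ell}\sum_{j=1}^\ell\Pi f_{v_j}.
\]
This vector has mean $\Pi f_S$, and its expected squared distance from the mean is at most
$p^2|S|^2/\ell\le p|S|$. Fix an outcome that meets this bound. The choice does not depend on $b$.

Define $S'=\{v\in C: g(v)\ge\frac12\sqrt{D_v/k}\}$. Each vertex of $S\triangle S'$ contributes at
least $D_v/(4k)\ge1/64$ to $\|f_S-g\|^2$. The vectors $f_S-\Pi f_S$ and $\Pi f_S-g$ are orthogonal, so
\eqref{eq:high} yields
\begin{equation}\label{eq:close}
|S\triangle S'|~\le~\frac{128}{k}\,e(S,C\setminus S)+64p|S| .
\end{equation}

If $|S|<1/p$, then $S'$ is empty. Otherwise $S'$ is determined by the number $|S|$ and the vertices
$v_1,\dots,v_\ell$. For a given $\ell$ there are at most $\nu^{\ell+1}\le n^{4\ell}$ possibilities. By
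\eqref{eq:hoeffding}, each of them violates $|b(S')|\le\sqrt{4\ell|S'|\ln n}$ with probability at most
$2n^{-8\ell}$. Summing over $\ell\ge1$, with probability $1-O(n^{-4})$ there is no violation. In that
event every $S$ satisfies
\[
|b(S')|~\le~\eta\sqrt{|S|\,|S'|}~\le~\eta\,\bigl(|S|+|S\triangle S'|\bigr).
\]
Since $\eta\le1$ and $|b(v)|\le1$, we get $|b(S)|\le\eta|S|+2|S\triangle S'|$. The claim now follows
from \eqref{eq:close} and \eqref{eq:T}.
\end{proof}

With probability $1-O(n^{-3})$, Claim~\ref{clm:large} holds for all the sets $C_i$ at once. Extend $b$
by zero to $X_i$. For $S\subseteq X_i$ with $|S|\le|X_i|/2$, the claim and \eqref{eq:expand} give
\[
|b(S)|~\le~\frac{256}{k}\,e(S\cap C_i,\,C_i\setminus S)+\frac1q\,e(S,X_i\setminus S).
\]
Since $b(X_i)=0$, the same bound holds for the larger side of each cut. If $\alpha_0\ge257$, the
right-hand side is at most the capacity of the cut under \eqref{eq:caps}. By the max-flow min-cut
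theorem, $b$ is the divergence of a signed flow in $H[X_i]$ that obeys these capacities. This gives a
family of type (b), and completes the proofs of Claim~\ref{clm:abs} and of both theorems.

\section{A Hard Example}\label{sec:example}

The exponent $2$ in Theorem~\ref{thm:main} cannot be lowered, even for symmetric costs. Lower bounds
of this kind are standard (see \cite{Indyk}), and we include one for completeness.

Fix a constant ratio $\gamma\ge1$ and put $r=\lfloor n/(4\gamma)\rfloor$. Give each vertex an
independent uniform label from $\{1,\dots,r\}$. An arc costs $0$ if its ends have the same label, and
$1$ otherwise. The triangle inequality holds, and the optimum is at most $r$. Any
$\gamma$-approximate tour therefore has at least $3n/4$ arcs of cost zero.

Consider an algorithm that finds such a tour with probability at least $1/2$. At the price of $n$
extra queries, we may assume that it reads the costs of the arcs in its output. Let $Q$ bound its
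total number of queries. Call a vertex \emph{exposed} once it has appeared in at least $r/2$ queries,
or in a query with answer zero. At most $4Q/r$ vertices are exposed in the first way.

Given the answers so far and the labels of all other vertices, the label of an unexposed vertex is
uniform over at least $r/2$ values. So a query that involves an unexposed vertex has answer zero with
probability at most $2/r$. The expected number of vertices exposed in the second way is thus also at
most $4Q/r$. A successful run exposes at least $3n/4$ vertices. Hence $8Q/r\ge3n/8$, and
$Q=\Omega(n^2)$.

\end{document}
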